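# Pointwise Accuracy of Line-Process Surface Reconstruction From Noisy Data

Claude

*Autonomous unpublished manuscript*

(Short title: Line-Process Surface Reconstruction)

**Abstract**

We study Bayesian reconstruction of a discontinuous surface from an $n\times n$ array of observations with independent sub-Gaussian errors of scale $\sigma$. The prior couples a Gaussian Markov random field of smoothing length $\lambda$ with a line process. Each additional line element costs between $\alpha$ and a fixed multiple of $\alpha$, and $\alpha$ is at least a large multiple of $\sigma^2\log n$. Qiu (2009) asked whether maximum *a posteriori* (MAP) estimators based on line processes are consistent, and where they are reliable. We answer both questions for this class of priors. For every surface, pixel and radius $r\le\lambda$, the error is at most a constant times the sum of $\sqrt{\alpha/r}$ and the oscillation of the surface within $r$ pixels. Hence the estimator is strongly consistent at all continuity points when $\alpha/\lambda\to0$. For piecewise Lipschitz surfaces with limited slope, jumps of size at least $d$, and regular jump curves, which may have corners and junctions but not cusps, the error is $O(\sqrt{\alpha/\lambda})$ outside a band of $O(1+\alpha/d^2)$ pixels. A narrow corner shows that the order $\alpha/d^2$ cannot be reduced. Both upper bounds also hold for posterior draws. For fixed piecewise $C^2$ surfaces of this kind, one choice of parameters gives MAP error $n^{-1/3+o(1)}$ up to $O(\log n)$ pixels from the jumps, and the optimal uniform rate away from the jumps and the border.

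**Key Words:** Image restoration; Jump location curves; Markov random field; Mumford–Shah functional; Posterior contraction; Singular points; Uniform consistency.

## 1 Introduction

A standard way to preserve jumps while removing noise is to make the jumps part of the model. Geman and Geman (1984) attach a binary line variable to each pair of neighboring pixels, switch off smoothing across the pairs that carry a line, and estimate intensities and lines by their joint posterior mode. With quadratic smoothing, this gives the weak membrane of Blake and Zisserman (1987), whose continuum counterpart is the functional of Mumford and Shah (1989).

Qiu (2009) proposes a local smoothing alternative. He proves that it is uniformly consistent outside a band around the jump location curves (JLCs), the band being as wide as the smoothing windows. At the end of his Section 3, he points out that no comparable theory is available for the MAP estimator. Simulated annealing converges to it, but this leaves open whether it converges to the true surface, and at which locations it succeeds or fails.

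Related results are of several kinds. Boysen *et al.* (2009) give a detailed theory of jump-penalized least squares in one dimension. Fan and Guan (2018) bound the total squared error of the piecewise constant version on graphs, with a penalty of the same order as ours. Caroccia *et al.* (2020) prove that minimizers on random graphs converge to minimizers of a continuum functional with fixed weights. Richardson (1992) and Morini (2002) study recovery of the jump set in the deterministic continuum problem, and Gunsilius and Van Dijcke (2023) obtain identification and convergence results for a convex relaxation. Li and Ghosal (2017) obtain contraction rates for a prior placed directly on a smooth boundary. Closest in aim is Zhang (2026), who gives pixelwise bounds for total variation denoising, a convex procedure, when the surface is constant on axis-parallel rectangles. To our knowledge, pixelwise bounds have not been available for the two-dimensional line-process estimator or its posterior.

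The main obstacle is that the estimator chooses its own neighborhoods. Its lines could enclose a small island or a long thin strip on which the fit follows the noise. Such a set contributes little to the total squared error, but it destroys uniform accuracy. We exclude these sets by an isoperimetric inequality for the grid that remains after the estimated lines are removed.

This approach is inspired by the theory of quasiminimal sets, where merging neighboring regions shows that they cannot be thin (David and Semmes (1998), Labourie and Teplitskaya (2024)). The ideas of finding a square with small gradient by averaging over scales, and of using level sets there to reduce to a partition, come from Mumford–Shah regularity theory (Rigot (2000), David (2005)). Here we must also handle the lattice, noise that does not vanish, and regions that run along a true JLC. We prove all the versions that we need.

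Section 2 defines the procedure, and Section 3 states its properties. Section 4 applies them to some test surfaces. Proofs are in Section 5, and Section 6 discusses the limits of the results.

## 2 The Line-Process Surface Reconstruction Procedure

Let $f:[0,1]^2\to\mathbb R$ and $G=\{1,\dots,n\}^2$, with $n\ge2$. For a pixel $x\in G$, we abbreviate $f(x/n)$ to $f(x)$. The observations are

$$z(x)=f(x)+\varepsilon(x),\qquad x\in G, \tag{1}$$

where the errors are independent and $Ee^{s\varepsilon(x)}\le e^{s^2\sigma^2/2}$ for all real $s$. Distances are measured in the maximum norm $|\cdot|$, and $\|\cdot\|$ is the Euclidean norm of an array.

A *bond* is a pair $e=\{x,y\}$ of horizontal or vertical neighbors. We write $\nabla_eu=u(y)-u(x)$, for a fixed orientation of $e$. A line configuration is a set $K$ of bonds, whose members are called *lines*. For an integer $1\le\lambda\le n$, define

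$$W(u,K)=\lambda^2\sum_{e\notin K}|\nabla_eu|^2,\qquad H(u,K)=\|z-u\|^2+W(u,K)+V(K). \tag{2}$$

The line potential $V$ is assumed to satisfy

$$\alpha\le V(K\cup\{e\})-V(K)\le b\alpha\qquad\text{whenever } e\notin K, \tag{3}$$

where $b\ge1$ is fixed. The weak membrane is the case $V(K)=\alpha|K|$. Condition (3) also permits interactions among lines, as long as each added line has a cost comparable to $\alpha$.

A MAP estimator is any global minimizer $(\widehat f,\widehat K)$ of $H$. The posterior $\Pi$ is the distribution of $(u,K)$ with density proportional to $\exp\{-H/(2\sigma^2)\}$. For Normal errors, it arises from the improper prior $\exp\{-(W+V)/(2\sigma^2)\}$. Except in Theorem 4(ii), we assume

$$\alpha\ge C_0\sigma^2\log n, \tag{4}$$

where $C_0$ is a sufficiently large constant.

## 3 Some Statistical Properties of the Reconstructed Surfaces

"With high probability" means with probability at least $1-n^{-2}$. Such statements hold almost surely for all large $n$, by the Borel–Cantelli lemma. We say that a bound on $u$ *holds for the reconstruction* if, with high probability, every MAP estimator satisfies it and $\Pi$ gives it probability at least $1-n^{-2}$.

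The first theorem makes no assumption on $f$. For an integer $r\ge1$, put
$$\omega(x,r)=\max\{|f(y)-f(x)|:\ y\in G,\ |y-x|\le r\}.$$

**Theorem 1** There are constants $C_0$ and $C$, depending only on $b$, such that under (3) and (4) the following bound holds for the reconstruction:

$$|u(x)-f(x)|\le C\min_{1\le r\le\lambda}\left\{\omega(x,r)+\sqrt{\alpha/r}\right\}\qquad\text{for all }x\in G. \tag{5}$$

Thus the error at a pixel is controlled by the surface near that pixel, however irregular the surface is elsewhere. Border pixels are included. Taking $r=\lceil\sqrt{\alpha\lambda}\rceil$ gives consistency.

**Corollary 1** Let $f$ and $\sigma$ be fixed. If (3) and (4) hold and $\alpha/\lambda\to0$, then almost surely, for every compact set $F$ of continuity points of $f$, the maximum of $|\widehat f-f|$ over the design points within $1/n$ of $F$ tends to zero.

The second theorem concerns jump preservation. Let $J\subset[0,1]^2$ be a nonempty closed set, representing the JLCs. We assume the following for some $\Gamma\ge1$, $g\ge0$ and $d>0$.

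- **(J1)** For $0<\ell\le s$, the part of $J$ in any square of radius $s$ can be covered by at most $\Gamma s/\ell$ squares of radius $\ell$.
- **(J2)** Each $p\in[0,1]^2\setminus J$ is the starting point of a 1-Lipschitz path $\gamma:[0,1/\Gamma]\to[0,1]^2$ with $\operatorname{dist}(\gamma(s),J)\ge s/\Gamma$.
- **(J3)** If the segment $pq$ misses $J$, then $|f(p)-f(q)|\le g|p-q|$. For any $p,q$ with $|p-q|\le1/\Gamma$, either this inequality holds or $|f(p)-f(q)|\ge d$.

These conditions allow corners and junctions with positive angles. Write $D(x)=n\operatorname{dist}(x/n,J)$ for the distance to $J$ in pixels.

**Theorem 2** Suppose that (J1)–(J3) hold and $g^2\lambda^3\le\alpha n^2$. There are constants $C_0$ and $C$, depending only on $b$ and $\Gamma$, such that under (3) and (4) the following bound holds for the reconstruction:

$$|u(x)-f(x)|\le C\sqrt{\alpha/\lambda}\qquad\text{for all }x\in G\text{ with }D(x)\ge C(1+\alpha/d^2). \tag{6}$$

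The excluded band does not grow with the smoothing length. The scales $\sqrt{\alpha/\lambda}$ and $\sqrt{\alpha/\lambda^3}$ are those of the contrast threshold and the gradient limit computed by Blake and Zisserman (1987).

Far from the JLCs, the estimator can be identified almost exactly. Let $\widetilde f$ be the linear smoother that minimizes $\|z-u\|^2+W(u,\emptyset)$.

**Theorem 3** There are positive constants $C_0$, $C$ and $c$, depending only on $b$, with the following property. Assume (3), (4), $\lambda\ge\log n$ and $\sup|f|\le n\sqrt\alpha$. Then, with high probability, every MAP estimator satisfies
$$|\widehat f(x)-\widetilde f(x)|\le n^{-5}\sqrt\alpha$$
at every pixel $x$ such that $|\nabla_ef|\le c\sqrt{\alpha/\lambda^3}$ for all bonds within distance $C\lambda\log n$ of $x$. Moreover, no line of $\widehat K$ has both endpoints within distance $\lambda$ of such a pixel.

**Corollary 2** Let $\sigma$ be fixed, and let $f$ be a fixed bounded function with bounded first and second derivatives outside a closed set $J$. Assume (3), with

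$$\alpha=C_0\sigma^2\log n,\qquad \lambda=\lfloor n^{2/3}(\log n)^{1/6}\rfloor. \tag{7}$$

Then almost surely $|\widehat f-f|=O(n^{-2/3}\log^{1/3}n)$, uniformly over pixels at distance at least $C\lambda\log n$ from $J$ and from the border.

This is the optimal uniform rate of Stone (1982), including its logarithmic factor. The last theorem describes two ways in which the estimator fails.

**Theorem 4** (i) There are positive constants $C_0,\vartheta,c$, depending only on $b$, with the following property. Let $f$ equal $d$ on the wedge $\{p:|p_2-\frac12|\le\vartheta(p_1-\frac12)\}$ and $0$ elsewhere, and let $J$ consist of the two sides of the wedge. Assume (3), (4) and $d\ge\sqrt{\alpha/\lambda}$, and let $r$ be an integer with $1\le r\le c\alpha/d^2$. Then, with high probability, every MAP estimator satisfies
$$\max_{D(x)>r}|\widehat f(x)-f(x)|\ge d/4 .$$

(ii) Let $f=0$, and let the errors be $N(0,\sigma^2)$ with $\sigma$ fixed. If (3) holds with $b\alpha\le(1-\eta)\sigma^2\log n$ for a fixed $\eta>0$, then $\max|\widehat f|\to\infty$ in probability.

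The wedge satisfies (J1)–(J3), so part (i) shows that the band in Theorem 2 has the correct order. With $d=\sqrt{c\alpha/r}$, it also shows that the term $\sqrt{\alpha/r}$ in (5) is sharp for each $1\le r\le c\lambda$. Part (ii) shows that the order of (4) is necessary for uniform consistency.

## 4 Some Examples

The two test surfaces in Section 4.3 of Qiu (2009) are sums of a quadratic and an integer-valued step function. One has a circular JLC, and the other has two crossing JLCs. Both satisfy (J1)–(J3) with $d=1/2$. With the parameters (7), the slope condition in Theorem 2 holds for large $n$. The following bounds then hold simultaneously, almost surely.

| Distance from the JLCs, in pixels | Uniform error of $\widehat f$ |
|---|---|
| at least $C\log n$ | $O(n^{-1/3}\log^{5/12}n)$ |
| at least $Cn^{2/3}\log^{7/6}n$, also from the border | $O(n^{-2/3}\log^{1/3}n)$ |

The first row includes pixels near the crossing. For comparison, Theorem 5 of Qiu (2009), with the bandwidth discussed there, gives $O(n^{-2/3}\log^2n)$ outside a band of order $n^{2/3}\log n$ pixels.

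Cusps, and JLCs along which the jump fades to zero, can violate (J2) or (J3). Theorem 1 still applies to them. If the gradient of $f$ is bounded off $J$, then with (7) the error is $O(\{\log n/\min(D(x),\lambda)\}^{1/2})$, uniformly over $D(x)\ge2$.

## 5 Technical Details

We first give six propositions and then prove the theorems.

### 5.1 Reduction to a deterministic problem

Call $(u,K)$ *stable* if, for all $(u',K')$,

$$\|z-u\|^2+W(u,K)+\tfrac\alpha2|K\setminus K'|\le\|z-u'\|^2+W(u',K')+2b\alpha|K'\setminus K|. \tag{8}$$

Let $P_K$ be the matrix of the quadratic form $\|u\|^2+W(u,K)$. Under $\Pi$, the law of $u$ given $K$ is Normal with mean $u_K=P_K^{-1}z$ and covariance $\sigma^2P_K^{-1}$. Two pixels are *linked* if they are joined by a path of bonds outside $K$. The word *connected* refers to paths of arbitrary bonds.

**Proposition 1** (i) Every MAP estimator is stable.

(ii) For every $z$, the pair $(u_K,K)$ is stable with $\Pi$-probability at least $1-n^{-3}$.

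(iii) Given $K$, suppose that each $x$ is linked to at least $m(x)$ pixels, counting itself, where $m(x)\in\{1,\dots,\lambda\}$. With conditional probability at least $1-n^{-3}$, we have $|u(x)-u_K(x)|\le C\sqrt{\alpha/m(x)}$ for all $x$.

**Proof.** By (3), $V(K)-V(K')\ge\alpha|K\setminus K'|-b\alpha|K'\setminus K|$. This gives (i).

The marginal posterior of $K$ is proportional to $\exp\{-\Phi(K)/(2\sigma^2)\}$, where $\Phi(K)=H(u_K,K)+\sigma^2\log\det P_K$. For a fixed set $F$ of bonds, the map $K\mapsto K\triangle F$ is a bijection. As in the Peierls argument, it follows that
$$\Pi\{\Phi(K)>\Phi(K\triangle F)+\alpha|F|/4\}\le e^{-\alpha|F|/(8\sigma^2)}.$$
The sum over nonempty $F$ is at most $(1+n^{-C_0/8})^{2n^2}-1\le n^{-3}$. Changing one bond is a rank-one change of $P_K\ge I$, and it changes $\log\det P_K$ by at most $\log(1+2\lambda^2)\le4\log n$. Outside the exceptional event, therefore,
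$$H(u_K,K)\le H(u',K')+\tfrac\alpha2|K\triangle K'|$$
for all $(u',K')$. This gives (ii).

For (iii), take a tree of bonds outside $K$ with $m=m(x)$ vertices, including $x$. Compare $\varphi(x)$ with the value at a vertex of the tree where $|\varphi|$ is smallest. For any array $\varphi$, this gives
$$\varphi(x)^2\le\frac2m\|\varphi\|^2+2m\sum_{e\notin K}|\nabla_e\varphi|^2\le\frac2m\langle\varphi,P_K\varphi\rangle .$$
So the conditional variance of $u(x)$ is at most $2\sigma^2/m$. The Normal tail bound and (4) finish the proof. ∎

From now on we divide all intensities, including $\sigma$, $d$ and $g$, by $\sqrt\alpha$. Thus **$\alpha=1$**.

We extend $z,f,u$ and $K$ to $\mathbb Z^2$ by repeated reflection about the coordinates $\frac12$ and $n+\frac12$. Bonds crossing a mirror are not lines, and $\nabla u=0$ on them. Summing (8) over the copies of $G$ shows that (8), read as an inequality between differences, holds for every finite modification on $\mathbb Z^2$. A square of radius at most $n$ contains at most nine copies of any pixel.

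Write $Q(x,s)=\{y:|y-x|\le s\}$. For an integer $s\geq1$, the *ring* of radius $s$ about $x$ is the cycle $\{y:|y-x|=s\}$. Let $E(Q)$ be the set of bonds with both endpoints in $Q$, and $\partial S$ the set of bonds with exactly one endpoint in $S$. A subscript $Q$ restricts sums to $Q$ or $E(Q)$.

**Proposition 2** Let $\nu=C\sigma\sqrt{\log n}$, with $C$ a suitable absolute constant. With probability at least $1-n^{-3}$,

$$|\langle\varepsilon,\varphi\rangle_Q|\le\nu\,(|K_0|+1)^{1/2}\left\{\|\varphi\|_Q^2+W_Q(\varphi,K_0)\right\}^{1/2} \tag{9}$$

for all squares $Q$ of radius between $1$ and $\lambda$, all $K_0\subset E(Q)$ and all $\varphi$.

**Proof.** Let $\Sigma$ be the inverse of the matrix of the form in braces. It suffices to bound $\langle\varepsilon,\Sigma\varepsilon\rangle$ by $\nu^2(|K_0|+1)$.

The Laplacian of a square of side $m\le3\lambda$ has eigenvalues at least $c(i^2+j^2)/m^2$, for $0\le i,j<m$. Hence $\operatorname{tr}\Sigma\le C\log n$ when $K_0=\emptyset$. In general, $0\le\Sigma\le I$ and the lines change $\Sigma$ by a matrix of rank at most $|K_0|$. So $\operatorname{tr}\Sigma\le|K_0|+C\log n$.

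We linearize with a standard Normal vector $\xi$, as in Hsu *et al.* (2012):
$$Ee^{\langle\varepsilon,\Sigma\varepsilon\rangle/(36\sigma^2)}=Ee^{\langle\Sigma^{1/2}\xi,\varepsilon\rangle/\sqrt{18\sigma^2}}\le Ee^{\langle\xi,\Sigma\xi\rangle/4}\le e^{\operatorname{tr}\Sigma/2}.$$
For a given $(Q,K_0)$, the required bound therefore fails with probability at most $n^{-20(|K_0|+1)}$. Up to periodicity there are at most $4n^3$ squares, and each has at most $(12n^2)^k$ sets $K_0$ of size $k$. The union bound gives the result. ∎

For the rest of the section, (9) holds and $(u,K)$ is stable. By (4), $\nu\le C/\sqrt{C_0}$, so $\nu$ can be made smaller than any given constant. Put
$$\mathcal E_Q(u,K)=\|u-f\|_Q^2+W_Q(u,K)+|K\cap E(Q)|.$$
For a finite modification $(u',K')$, put
$$\Delta=W(u',K')-W(u,K)+2b|K'\setminus K|-\tfrac12|K\setminus K'|.$$

**Proposition 3** Let $Q=Q(x,s)$, where $1\le s\le\lambda$, and let $\nu\le1/16$.

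(i) If some pair $(h,K_0)$ on $Q$ has $\mathcal E_Q(h,K_0)\le A_0s$, then $\mathcal E_Q(u,K)\le Cb(A_0+1)s$.

(ii) Suppose that $\mathcal E_Q(u,K)\le C_1s$. Let $u'=u$ outside $Q(x,s-1)$, let $K\triangle K'\subset E(Q)$, and let $\max|u'-u|\le\zeta/\sqrt s$ with $\zeta\le1$. Then $\Delta\ge-C(\zeta+\nu)s$, where $C$ depends only on $C_1$.

**Proof.** (i) In (8), replace $u$ by $h$ on $Q$, and take $K'=(K\setminus E(Q))\cup K_0\cup\partial Q$. Note that $|\partial Q|\le12s$. Apply (9) to $u-h$, with the lines of $K\cup K_0$. Writing $\mathcal E=\mathcal E_Q(u,K)$, we obtain
$$\mathcal E/2\le3bA_0s+24bs+4\nu(\mathcal E+A_0s+1),$$
which proves (i).

(ii) We may assume $\Delta\le0$. Then $W_Q(u',K')+|K'\setminus K|\le C_1s$. With $\varphi=u'-u$, stability gives
$$0\le\Delta+\|\varphi\|^2+2\langle\varphi,u-f\rangle-2\langle\varphi,\varepsilon\rangle.$$
The second and third terms are at most $C\zeta s$. The last is at most $C\nu s$, by (9) with the lines of $K\cup K'$. ∎

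Fix a constant $C_1$. Call a square of radius at most $\lambda$ *regular* if $\mathcal E_Q(u,K)\le C_1s$ for each of its subsquares $Q$ of radius $s\ge1$. In a regular square of radius $s$, the Cauchy–Schwarz inequality gives

$$\sum_{e\in E(Q)\setminus K}|\nabla_eu|\le Cs^{3/2}/\lambda. \tag{10}$$

Averaging over levels shows that any interval of length $t$ contains a level that $u$ crosses on at most $Cs^{3/2}/(\lambda t)$ bonds of $E(Q)\setminus K$. The same holds for $|u-c_*|$, for any constant $c_*$. We call this *level selection*.

### 5.2 The geometry of stable pairs

Constants in this part depend only on $b$ and $C_1$, unless stated otherwise. The next proposition shows that a set almost enclosed by lines can be merged with a neighboring region, with a saving proportional to length.

**Proposition 4** For each $0<a\le1/8$ there is $\delta=\delta(a)\in(0,a)$ with the following property. Let $Q(y,2\rho)$ be regular, where $\rho\ge1/\delta$ is an integer. Let $S$ be a finite set of pixels, and let $B\subset\partial S$ be a set of bonds at whose endpoints $|u-c_*|\le T$. Suppose that

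(a) $|\partial S\setminus K|\le\delta\rho$;

(b) for each integer $\ell\in[\delta\rho,a\rho]$, there are at least $a\rho/\ell$ pixels $x\in Q(y,\rho)$, at mutual distances at least $\ell$, such that $|B\cap E(Q(x,\ell))|\ge a\ell$.

Then there is a modification $(u',K')$, confined to $S\cup Q(y,5\rho/4)$ and the bonds touching that set, such that
$$\Delta\le-\delta\rho,\qquad\max|u'-u|\le3T+5\sqrt\rho/\lambda .$$

**Proof.** Subtracting a constant, we may take $c_*=0$. We choose a small $\eta\le1/4$, then a large integer $N$, and put $\delta=2^{-N}a\eta$. Consider the $N$ largest powers of two $\ell\le a\rho$. Each satisfies $1\le\delta\rho\le\eta\ell$.

*Step 1: a square with small gradient.* At each scale $\ell$, keep $\lceil a\rho/\ell\rceil$ of the pixels in (b), and define a function on bonds by
$$\psi_\ell=\ell^{-1/2}\sum_x1_{E(Q(x,2\ell))}.$$
Then $\max\psi_\ell\le C\ell^{-1/2}$ and $\sum_e\psi_\ell\le C\rho\ell^{1/2}$. For $\ell\le\ell'$ we get $\sum_e\psi_\ell\psi_{\ell'}\le C\rho(\ell/\ell')^{1/2}$. Hence $\sum_e(\sum_\ell\psi_\ell)^2\le CN\rho$. By regularity and the Cauchy–Schwarz inequality,
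$$\sum_\ell\sum_x\lambda\ell^{-1/2}\sum_{e\in E(Q(x,2\ell))\setminus K}|\nabla_eu|\le C\rho\sqrt N .$$
If every term indexed by $(\ell,x)$ exceeded $\eta^2\ell$, the left side would exceed $Na\eta^2\rho$. For large $N$, we can therefore fix $\ell$ and $x$ such that

$$\sum_{e\in E(Q(x,2\ell))\setminus K}|\nabla_eu|\le\eta^2\ell h,\qquad\text{where }h=\sqrt\ell/\lambda. \tag{11}$$

*Step 2: reduction to boundedly many values.* Round $u$ to the nearest point of a uniformly shifted grid of mesh $\eta h$, and call the result $q_0$. By (11), for some shift, $q_0$ changes across at most $\eta\ell$ bonds of $E(Q(x,2\ell))\setminus K$. Let $K_1$ consist of these bonds together with $K\cup\partial S$. Then $|K_1\setminus K|\le2\eta\ell$.

Put $k=\lceil2C_1\rceil+2$. By averaging, some ring about $x$, of radius $s\in(\ell,2\ell]$, contains at most $k$ bonds of $K_1$ and contributes at most $k$ to $W(u,K)$. The function $q_0$ takes at most $k$ values on this ring. Let $Y$ consist of these values and $0$.

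On $Q=Q(x,s)$, put $q=0$ where $|q_0|\le T+\eta h$ and $q_0\notin Y$, and put $q=q_0$ elsewhere. Then:

- $q$ is constant across every bond of $E(Q)\setminus K_1$;
- $|q-u|\le T+2\eta h$ on $Q$, and $|q-u|\le\eta h$ on the ring;
- at the endpoints of bonds in $B\cap E(Q)$, we have $q\in Y$ and $|q|\le T+\eta h$.

*Step 3: matching the values on the ring.* Let $m=\lceil\eta\ell\rceil$, and consider the collar $\{v:s-m\le|v-x|\le s\}$. Let $\pi(v)$ be the ring pixel reached by moving outward along the coordinate in which $v-x$ is larger in absolute value, with ties broken arbitrarily. Define
$$p(v)=\left(1-\frac{s-|v-x|}m\right)(u-q)(\pi(v))$$
in the collar, and $p=0$ on the rest of $Q$. Then $|p|\le\eta h$, and $q+p=u$ on the ring.

Let $X$ be the set of collar bonds that touch a diagonal of $Q$ or are mapped by $\pi$ to a ring bond in $K_1$. Then $|X|\le Cm$. Every other collar bond $e$ is mapped to a single pixel or to a ring bond $e'\notin K_1$. In the first case $|\nabla_ep|\le\eta h/m$, and in the second $|\nabla_ep|\le|\nabla_{e'}u|$. Each $e'$ occurs at most $m+1$ times. Hence

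$$W_Q(p,X)\le C\ell m\,\frac{\lambda^2\eta^2h^2}{m^2}+(m+1)k\le C\eta\ell. \tag{12}$$

*Step 4: merging.* By (b) and the pigeonhole principle, there is $F\subset B\cap E(Q)$, with $|F|\ge a\ell/(k+1)^2$, on which the value of $q$ at the endpoint outside $S$ minus its value at the endpoint in $S$ is a single number $t$. Here $|t|\le2T+2\eta h$. Define
$$u'=\begin{cases}q+p+t1_S&\text{on }Q,\\ u+t1_S&\text{off }Q,\end{cases}\qquad K'=(K_1\setminus F)\cup X.$$

Across a bond of $E(Q)\setminus K'$, the function $q+t1_S$ is constant, so $\nabla u'=\nabla p$. Every other bond outside $K'$ lies outside $K\cup\partial S$, and has $\nabla u'=\nabla u$. Also, $|K'\setminus K|\le C\eta\ell$ and $|K\setminus K'|\ge|F|-C\eta\ell$. With (12), this gives
$$\Delta\le C\eta\ell-\frac{a\ell}{2(k+1)^2}.$$
The constants $C$ and $k$ do not depend on $\eta$ or $N$. So $\Delta\le-\eta\ell\le-\delta\rho$ when $\eta$ is small. Finally, $|u'-u|\le3T+5\eta h$. ∎

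**Remark 1** Let $S$ be connected, and let $v\in S$ be adjacent to a connected component $U$ of $\mathbb Z^2\setminus S$. Suppose that neither $S$ nor $U$ is contained in $Q(v,2m)$. Every ring about $v$ of radius at most $m$ meets both sets, so it contains a bond joining them. For $\ell\le m/8$, choose the endpoint in $S$ of such a bond on each ring of radius $\ell,2\ell,\dots,\lfloor m/\ell\rfloor\ell$. The same argument applies to the first $\ell$ rings about each chosen pixel. Thus $B=\partial S\cap E(Q(v,2m))$ has at least $m$ members, and it satisfies (b) with $y=v$, $\rho=m$ and $a=1/8$.

**Proposition 5** There are constants $\delta_0\in(0,1)$, $c_0>0$ and $M_0$ such that the following statements hold when $\nu\le\delta_0$.

(i) Let $S$ be finite and connected, let $x\in S$, and put $\rho=1+\operatorname{diam}S$. Suppose that $Q(x,2\rho)$ is regular, that $|u-c_*|\le T$ on it, and that $T\sqrt\rho\le\delta_0$ and $\rho\le\delta_0\lambda$. Then
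$$|\partial S\setminus K|>\delta_0\rho.$$

(ii) Suppose that $Q(x_0,r)$ is regular and $|u-c_*|\le T$ on it. Then at least $c_0\min(r,T^{-2})^2$ pixels are linked to $x_0$ within
$$Q(x_0,r)\cap\{|u-u(x_0)|\le M_0\sqrt r/\lambda\}.$$

**Proof.** (i) Let $\delta=\delta(1/8)$, $\delta_0\le\delta/10$ and $m=\lfloor\rho/5\rfloor$. Suppose that $|\partial S\setminus K|\le\delta_0\rho$.

If $m\ge1/\delta$, apply Remark 1 to a highest pixel $v$ of $S$ and the unbounded component $U$. Proposition 4 gives a modification with $\Delta\le-\delta m\le-\delta\rho/10$.

If $m<1/\delta$, then $\rho<10/\delta$, and so $\partial S\subset K$. Add a constant to $u$ on $S$ so that its difference across one bond of $\partial S$ vanishes, and remove that line. This changes $u$ by at most $2T$, and $\Delta=-1/2\le-\delta\rho/20$.

In both cases, Proposition 3(ii) on $Q(x,2\rho)$ gives $\Delta\ge-C\delta_0\rho$. This is a contradiction when $\delta_0$ is small.

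(ii) Put $s_*=\delta_0^2\min(r,T^{-2})/7$. If $s_*<1$, the pixel $x_0$ itself suffices. For real $s\in[1,s_*]$, let $A(s)$ be the set of pixels linked to $x_0$ within
$$Q(x_0,s)\cap\{|u-u(x_0)|\le M_0\sqrt s/\lambda\}.$$
These sets increase with $s$, and (i) gives $|\partial A(s)\setminus K|\ge\delta_0|A(s)|^{1/2}$.

Let $s\le s_*/2$ be a power of two, and integrate this inequality over $s'\in[s,2s]$. The outer endpoint of a bond $e\in\partial A(s')\setminus K$ violates one of the two constraints. At most $4|A(2s)|$ bonds can violate the distance constraint, each for a set of $s'$ of length at most one. Otherwise $e\in E(Q(x_0,2s))$, and the relevant set of $s'$ has length at most $3\lambda\sqrt s\,|\nabla_eu|/M_0$. By (10),
$$\delta_0s|A(s)|^{1/2}\le4|A(2s)|+Cs^2/M_0 .$$
Take $\gamma=\delta_0/32$ and $M_0=2C/(\delta_0\gamma)$. Then $|A(s)|\ge\gamma^2s^2$ implies $|A(2s)|\ge\gamma^2(2s)^2$. Since $|A(1)|\ge1$, induction proves (ii). ∎

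Proposition 5 shows that a large error at one pixel persists on a set of substantial area. The next proposition uses the data term to rule out such a set.

**Proposition 6** For each $\Theta\ge1$ there are an integer $L\ge2$ and $\kappa\in(0,1)$ with the following property. Let $r$ be an integer with $1\le r\le\kappa\lambda$, let $\nu\le\kappa$, and let $Q(x_0,Lr)$ be regular. Suppose that, at each pixel of this square, $\sqrt r\,|f-f(x_0)|$ is either at most $\kappa$ or at least $1/\kappa$. If $|u-f(x_0)|\le\Theta/\sqrt r$ on $Q(x_0,r)$, then
$$|u(x_0)-f(x_0)|\le\frac1{\Theta\sqrt r}.$$

**Proof.** Put $t=1/(\Theta\sqrt r)$ and $t^*=1/(\kappa\sqrt r)$. By translation and a change of sign, suppose that $f(x_0)=0$ and $u(x_0)>t$. Constants $C'$ may depend on $\Theta$ and $L$, but not on $\kappa$, which is chosen last.

Level selection gives $s_1\in[t/4,t/2]$ and $s_2\in[t^*/4,t^*/2]$ that $u$ crosses on at most $C'r^2/\lambda\le C'\kappa r$ bonds of $E(Q(x_0,Lr))\setminus K$. Let
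$$A_j=Q(x_0,j)\cap\{s_1<u<s_2\}.$$
For small $\kappa$, Proposition 5(ii) gives $|A_r|\ge c_0r^2/\Theta^4$.

For $r\le j<Lr$, use $u'=u-(t/8)1_{A_j}$ and $K'=K\cup\partial A_j$ in (8). This does not increase $W$, and
$$|K'\setminus K|\le|A_{j+1}\setminus A_j|+C'\kappa r.$$
Both $|\partial A_j|$ and $\|u'-u\|^2$ are at most $C'r$. So (9) gives $|\langle\varepsilon,u'-u\rangle|\le C'\kappa r$.

At a pixel of $A_j$, the quantity $(u-f)^2$ decreases by $(t/4)(u-f)-t^2/64$. If $|f|\le\kappa/\sqrt r$, then $u-f\ge t/8$, and the decrease is at least $t^2/64$. Otherwise $|u-f|\ge t^*/2$, and the decrease is at least
$$t^2/64-(2t/t^*)(u-f)^2.$$
Since $t/t^*\le\kappa$, regularity bounds the sum of these correction terms by $C'\kappa r$. Stability now gives
$$t^2|A_j|/64\le2b|A_{j+1}\setminus A_j|+C'\kappa r .$$

Because $t^2|A_j|\ge c_0r/\Theta^6$, the last term can be absorbed when $\kappa$ is small. Hence $|A_{j+1}|\ge\{1+t^2/(256b)\}|A_j|$, and
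$$9L^2r^2\ge|A_{Lr}|\ge c_0\Theta^{-4}r^2\exp\left\{\frac{L-1}{512b\Theta^2}\right\}.$$
This is false for a sufficiently large $L$, chosen independently of $\kappa$. ∎

### 5.3 Proofs of the theorems

**Proof of Theorem 1.** Fix a pixel $v$, and first suppose that $1\le r\le\lambda$ and $\omega(v,r)\le r^{-1/2}$. Proposition 3(i), with $h=f(v)$ and $K_0=\emptyset$, shows that $Q(v,r)$ is regular, with $C_1$ depending only on $b$.

On this square put $\varrho(x)=r+1-|x-v|$. Let $\Lambda$ be the maximum of $\varrho\,(u-f)^2$, attained at $x_0$. We show that $\Lambda\le C$, and may assume $\Lambda>0$. Put $t=|u(x_0)-f(x_0)|$ and $r_1=\lceil t^{-2}\rceil$. Regularity at radius one gives $t^2\le C_1$. Hence
$$1\le t^2r_1\le1+C_1,\qquad r_1\le(1+C_1)\varrho(x_0)/\Lambda,\qquad\varrho(x_0)\le2r\le2\lambda .$$

Take $L$ and $\kappa$ from Proposition 6 with $\Theta=3\sqrt{1+C_1}$. If $\Lambda$ exceeds a suitable constant, then $Q(x_0,Lr_1)\subset Q(v,r)$ and $r_1\le\kappa\lambda$, and
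$$\sqrt{r_1}\,|f-f(x_0)|\le2\sqrt{r_1/r}\le\kappa$$
on that square. Also $\varrho\ge\varrho(x_0)/4$ on $Q(x_0,r_1)$. There $|u-f|\le2t$, and so $|u-f(x_0)|\le3t\le\Theta/\sqrt{r_1}$. Proposition 6 gives $t\le1/(\Theta\sqrt{r_1})<t$, a contradiction. Thus $\Lambda\le C$, and $|u(v)-f(v)|\le C/\sqrt r$.

Let $r(v)$ be the largest integer $r\in[1,\lambda]$ with $\omega(v,r)\le r^{-1/2}$, or $1$ if there is none. In the latter case, isolate $v$ by four lines and give it the value $z(v)$. Then (8) gives $|u(v)-z(v)|^2\le8b$, and (9) gives $|\varepsilon(v)|\le\sqrt5\,\nu$. In all cases,

$$|u(v)-f(v)|\le C/\sqrt{r(v)}. \tag{13}$$

If $r\le r(v)$, the right side is at most $C/\sqrt r$. If $r(v)<r\le\lambda$, then $\omega(v,r)>(r(v)+1)^{-1/2}$. This proves (5) for every stable pair.

When $r(v)\ge2$, the bound (5) gives $|u-f(v)|\le C/\sqrt{r(v)}$ on $Q(v,\lfloor r(v)/2\rfloor)$. Apply Proposition 5(ii) and fold the resulting set back into $G$. We obtain

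$$v\text{ is linked in }G\text{ to at least }c\,r(v)\text{ pixels}, \tag{14}$$

which is trivial when $r(v)=1$. Proposition 1, together with (13) and (14), proves the assertions about the MAP estimator and the posterior. ∎

**Proof of Theorem 2.** Constants may now depend on $b$ and $\Gamma$. Extend $D$ by reflection, so that it is 1-Lipschitz on $\mathbb Z^2$. The assumptions have the following consequences.

- **(G1)** For $1\le\ell\le s\le n$, the pixels with $D\le\ell$ in a square of radius $s$ can be covered by $Cs/\ell$ squares of radius $\ell$. In particular, there are at most $Cs\ell$ of them.
- **(G2)** If $D(x)\ge C$, there is a path $x=x^0,x^1,\dots$ of at least $cn$ steps, with consecutive pixels adjacent or equal, such that $D(x^i)\ge c(i+D(x))$.
- **(G3)** If $|x-y|<D(x)$, then $|f(x)-f(y)|\le\lambda^{-3/2}|x-y|$. If $|x-y|\le n/\Gamma$, then either this inequality holds or $|f(x)-f(y)|\ge d$.

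For (G2), round the path in (J2) to the lattice. Its distance to $J$, in pixels, at time $j/n$ is at least $\max(j/\Gamma,D(x)-j)$.

Apply Proposition 3(i) with $h=f$, taking for $K_0$ the bonds that touch $\{D\le1\}$. By (G1) and (G3), every square of radius at most $\lambda$ is regular, with $C_1=C_1(b,\Gamma)$.

*Step 1: a preliminary bound.* By (5) and (G3),

$$|u(x)-f(x)|\le C/\sqrt{\min(D(x),\lambda)}\qquad\text{if }D(x)\ge2. \tag{15}$$

Put $r_0=1+d^{-2}$. For each $\zeta>0$ there is $Z_\zeta$ such that, when $\nu\le1/Z_\zeta$,

$$|u(x)-f(x)|\le\zeta/\sqrt{D(x)}\qquad\text{if }Z_\zeta r_0\le D(x)\le\lambda/Z_\zeta. \tag{16}$$

Indeed, with $r=\lfloor D(x)/2\rfloor$, (15) and (G3) give $|u-f(x)|\le C/\sqrt r$ on $Q(x,r)$. Apply Proposition 6 with $\Theta=\max(C,2/\zeta)$. Its remaining hypotheses follow from (G3) when $Z_\zeta$ is large.

*Step 2: moving away from the JLCs.* We claim that there are constants $L,M,Z$ with the following property, for small $\nu$. If $Zr_0\le D(x_0)\le\lambda/Z$ and $r=\lceil D(x_0)\rceil$, then $x_0$ is linked to a pixel $y$ with

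$$D(y)\ge2r,\qquad|y-x_0|\le Lr,\qquad|u(y)-u(x_0)|\le M\sqrt r/\lambda. \tag{17}$$

We choose constants in the order $\theta,\beta,L,M,\zeta,Z$, and finally take $\nu$ small. Here $\theta,\beta,\zeta$ are small, and the others are large, with $L$ an integer. The constants denoted by $c$ or $C$ in this step, with or without marks, do not depend on these choices.

Level selection gives $s$ between $M\sqrt r/(2\lambda)$ and $M\sqrt r/\lambda$ that $|u-u(x_0)|$ crosses on at most $CL^{3/2}r/M\le\theta r$ bonds of $E(Q(x_0,Lr))\setminus K$. Let $S$ be the set of pixels linked to $x_0$ within $Q(x_0,Lr)\cap\{|u-u(x_0)|\le s\}$. Take $M\ge2M_0$. By (15) and Proposition 5(ii) on $Q(x_0,\lfloor r/4\rfloor)$, we have $\operatorname{diam}S\ge cr$.

Suppose that the claim fails, so that $D<2r$ on $S$. Let $N_j$ be the number of pixels of $S$ on the ring of radius $j$ about $x_0$. Put $S_j=S\cap Q(x_0,j-1)$. For $2\le j\le Lr$,

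$$|\partial S_j\setminus K|\le\theta r+N_j. \tag{18}$$

Consider $x\in S$ with $D(x)\ge\beta' r$, where $\beta'\in\{\beta,1/2\}$. Follow the path in (G2) from $x$, and call its last pixel $x'$ in $S$ a *site*. Then
$$|x'-x|\le C_2r,\qquad c\beta'r\le D(x')<2r.$$
The rest of the path lies in one component $U$ of $\mathbb Z^2\setminus S$, and it reaches $\{D\ge4r\}$. Take $m=\lfloor c_2\beta'r\rfloor$, with $c_2$ small. Then $2m\le\min(r,D(x')/2)$, and neither $S$ nor $U$ is contained in $Q(x',2m)$. So Remark 1 applies at $x'$. By (16) and (G3),

$$|u-u(x_0)|\le T:=\frac{C\zeta}{\sqrt{\beta r}}+\frac{(M+1)\sqrt r}\lambda\qquad\text{on }Q(x',2m). \tag{19}$$

We take $L\ge8(C_2+2)$ and distinguish two cases.

*Case 1: $N_j\le\theta r$ for some $j\in[Lr/4,Lr/2]$.* Use the site obtained from $x=x_0$ and $\beta'=1/2$. Its square lies in $Q(x_0,j-1)$, so the set $B$ in Remark 1 is contained in $\partial S_j$. Fix $\theta\le1$ so small that $2\theta r\le\delta(1/8)m$. By (18), (19) and Proposition 4, applied to $S_j$, there is a modification with $\Delta\le-2\theta r$.

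*Case 2: $N_j>\theta r$ for all these $j$.* By (G1), at most $CL\beta r^2$ pixels of $S$ have $D\le\beta r$. Fix $\beta\le1/2$ small in terms of $\theta$. Then at least half of these rings contain a pixel of $S$ with $D>\beta r$.

Select at least $cL$ such pixels, on rings whose radii differ by at least $(2C_2+3)r$. Form their sites with $\beta'=\beta$. The distances of the sites from $x_0$ differ by at least $3r$. Their squares $Q(x',2m)$ are therefore disjoint, and they lie in $Q(x_0,5Lr/8)$. Let $B$ be the set of bonds of $\partial S$ inside these squares. Each square contributes at least $m$ bonds.

We verify condition (b) of Proposition 4 with $y=x_0$ and $\rho=Lr$. Let $8r\le\ell\le\rho$. There are at least $c\rho/r$ sites, and by (G1) they are covered by $C\rho/\ell$ squares of radius $\ell/4$. Hence at least half of the sites lie in a covering square that contains at least $c'\ell/r$ sites. For each such site $x'$,
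$$|B\cap E(Q(x',\ell))|\ge c'\ell m/r\ge c''\beta\ell .$$
The spacing of the radii shows that any square of radius $\ell$ contains at most $C\ell/r$ sites. So we can retain at least $c'''\rho/\ell$ of these sites at mutual distances at least $\ell$. Thus the requirement in (b) holds for $\ell\ge8r$, with a constant $a$ that depends on $\beta$ but **not on $L$**.

By (G1), $|S|\le CLr^2$. Therefore $N_j\le C_3r$ for some $j\in[3Lr/4,Lr]$, and $B\subset\partial S_j$ for this $j$. Choose $L$ with $\delta(a)L\ge\max(8,C_3+1)$. By (18), Proposition 4 applies to $S_j$. Again it gives $\Delta\le-2\theta r$.

In either case, the modification changes $u$ by at most $3T+5\sqrt{Lr}/\lambda$. Proposition 3(ii) on $Q(x_0,2Lr)$ yields
$$2\theta\le CL\left(\nu+T\sqrt{Lr}+Lr/\lambda\right).$$
With $\theta,\beta,L,M$ fixed, the right side can be made arbitrarily small by the choice of $\zeta$, $Z$ and $\nu$. This contradiction proves (17).

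*Step 3: iteration.* For large $Z$, (15) and (17) give $|f(y)-f(x_0)|<d$. By (G3),
$$|f(y)-f(x_0)|\le Lr\lambda^{-3/2}\le L\sqrt r/\lambda.$$
So the errors at $x_0$ and $y$ differ by at most $(M+L)\sqrt r/\lambda$.

Start at any pixel with $D\ge Zr_0$, and repeat (17) until $D>\lambda/Z$. The distance at least doubles each time, so the differences sum to at most $C/\sqrt\lambda$. By (15), the error at the final pixel is also at most $C/\sqrt\lambda$. This proves (6) for stable pairs.

The starting pixel is linked to the final pixel $y$, for which $r(y)\ge c\lambda$. By (14), it is linked in $G$ to at least $c\lambda$ pixels. Proposition 1 completes the proof. ∎

**Proof of Theorem 3 and Corollary 2.** Let $X$ be the position, at an independent standard exponential time, of a walk on $\mathbb Z^2$ that starts at $0$ and jumps to each neighbor at rate $\lambda^2$. The normal equations give $\widetilde f=\mathcal Sz$, where $\mathcal Sz(x)=E_Xz(x+X)$.

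The characteristic function of $X$ is $(1+\lambda^2\mu(t))^{-1}$, where $\mu(t)=4-2\cos t_1-2\cos t_2$. Thus $X$ is symmetric and $EX_i^2=2\lambda^2$. Its moment generating function gives $P(|X|>s)\le Ce^{-s/(2\lambda)}$.

By Parseval's identity on the torus of side $2n$, the squared weights in $\mathcal S\varepsilon(x)$ sum to at most $C\lambda^{-2}$. Those in $\nabla_e\mathcal S\varepsilon$ sum to at most $C\lambda^{-4}n^{-2}\sum_{t\ne0}\mu(t)^{-1}\le C\lambda^{-4}\log n$. With probability at least $1-n^{-3}$, therefore,

$$\max|\mathcal S\varepsilon|\le C\nu/\lambda,\qquad\max|\nabla\mathcal S\varepsilon|\le C\nu\sqrt{\log n}/\lambda^2\le C\nu\lambda^{-3/2}. \tag{20}$$

Let $R=k_0\lambda\lceil\log n\rceil$, and suppose that $|\nabla f|\le c\lambda^{-3/2}$ on $Q(x,3R)$. We take $c\le1$ small, then the integer $k_0$ large and $\nu$ small. Put $w=u-\widetilde f$. By (5), (20), the tail bound for $X$ and $\sup|f|\le n$, we have
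$$|\nabla\widetilde f|\le3c\lambda^{-3/2},\qquad|w|\le C_4\lambda^{-1/2}\qquad\text{on }Q(x,R),$$
where $C_4$ does not depend on $c$.

We now work on $G$. Expanding the quadratic form about $\widetilde f$ gives

$$\|z-u\|^2+W(u,K)=\text{const}+\|w\|^2+W(w,K)-\sum_{e\in K}\lambda^2\nabla_e\widetilde f\,(\nabla_e\widetilde f+2\nabla_ew). \tag{21}$$

For small $c$, each term of the last sum within $Q(x,R)$ is at most $1/8$ in absolute value. This remains true if $w$ is multiplied by a function with values in $[0,1]$.

We use the hole-filling device of Widman (1971). Let $Q_j=Q(x,j\lambda)\cap G$ and
$$e_j=\|w\|_{Q_j}^2+W_{Q_j}(w,K)+|K\cap E(Q_j)|.$$
For $1\le j<R/\lambda$, put $\chi(y)=\min\{1,(|y-x|/\lambda-j)_+\}$. Use $u'=\widetilde f+\chi w$ and $K'=K\setminus E(Q_j)$ in (8). For a bond $e$ with an endpoint $y\notin Q_j$,
$$\lambda^2|\nabla_e(\chi w)|^2\le2\lambda^2|\nabla_ew|^2+2w(y)^2.$$
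So (21) gives $e_j\le C(e_{j+1}-e_j)$, that is, $e_j\le\frac C{C+1}e_{j+1}$, with an absolute constant $C$. The bound on $w$ gives $e_{R/\lambda}\le C'n^3$. For large $k_0$, it follows that $e_1\le n^{-10}$. Hence $K\cap E(Q_1)=\emptyset$ and $|w(x)|\le n^{-5}$, which proves Theorem 3.

For Corollary 2, return to the original units. Under (7), $\sqrt{\alpha/\lambda^3}$ has order $n^{-1}\log^{1/4}n$, so Theorem 3 applies for large $n$. At the pixels in question, Taylor's expansion, symmetry and the tail bound for $X$ give $|\mathcal Sf-f|=O(\lambda^2/n^2)$. By (20), $|\mathcal S\varepsilon|=O(\sqrt{\log n}/\lambda)$. Both terms have the stated order. ∎

**Proof of Theorem 4.** (i) Take $C_1$ as in the proof of Theorem 1, and the corresponding $\delta_0$. Put $\vartheta=\delta_0/22$ and $R=\lceil8r/\vartheta\rceil$. Then
$$R/\lambda\le Rd^2\le9c/\vartheta,$$
which is small when $c$ is small. By Proposition 3(i) with $h=0$, every square of radius at most $4R$ is regular. By (5) with radius $\lambda$, we have $|u|\le Cd$ everywhere.

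Place the origin at a pixel nearest to the tip of the wedge, and consider the rectangle $[R,2R]\times[-20r,20r]$, which lies in $G$. Its middle row is inside the wedge, and its top and bottom rows are outside. All three rows have $D>r$. Suppose that the error is less than $d/4$ on these rows.

Choose $s\in[d/4,3d/4]$ by level selection. Let $S$ be the connected component of $\{u>s\}$ within the rectangle that contains the middle row. It has diameter $R$, and it misses the top and bottom rows. Hence
$$|\partial S\setminus K|\le2(40r+1)+\frac{CR^{3/2}}{\lambda d}\le\left(11\vartheta+Cd\sqrt R\right)R\le\delta_0R$$
for small $c$. This contradicts Proposition 5(i) with $T=Cd$.

(ii) In the original units, isolating a pixel and giving it its observed value shows that $|\widehat f(x)-z(x)|^2\le4b\alpha$ for every $x$. Since $\max\varepsilon=(2+o_P(1))\sigma\sqrt{\log n}$,
$$\max|\widehat f|\ge\left(2-2\sqrt{1-\eta}+o_P(1)\right)\sigma\sqrt{\log n}.\qquad∎$$

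## 6 Concluding Remarks

For line-process priors satisfying (3) and (4), we have bounded the reconstruction error at every pixel of every surface. For regular JLCs with jumps bounded away from zero, the procedure can smooth over about $n^{2/3}$ pixels while confining its large errors to a band of $O(\log n)$ pixels. At a sufficiently narrow corner, the MAP estimator does make large errors at a distance of that order.

The results have several limits. Condition (3) excludes priors under which closing a gap in a contour lowers the energy, including some used by Geman and Geman (1984). We have not treated blur or discrete grey levels. The MAP results concern global minimizers and do not provide a fast algorithm. The constants produced by the proofs are too large to guide parameter selection in practice. Finally, we have shown that the band in Theorem 2 is sharp in order, but we do not claim that the error bound $\sqrt{\alpha/\lambda}$ outside it is optimal.

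## References

Blake, A., and Zisserman, A. (1987), *Visual Reconstruction*, Cambridge, MA: MIT Press.

Boysen, L., Kempe, A., Liebscher, V., Munk, A., and Wittich, O. (2009), "Consistencies and rates of convergence of jump-penalized least squares estimators," *The Annals of Statistics*, **37**, 157–183.

Caroccia, M., Chambolle, A., and Slepčev, D. (2020), "Mumford–Shah functionals on graphs and their asymptotics," *Nonlinearity*, **33**, 3846–3888.

David, G. (2005), *Singular Sets of Minimizers for the Mumford–Shah Functional*, Basel: Birkhäuser.

David, G., and Semmes, S. (1998), "Quasiminimal surfaces of codimension 1 and John domains," *Pacific Journal of Mathematics*, **183**, 213–277.

Fan, Z., and Guan, L. (2018), "Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs," *The Annals of Statistics*, **46**, 3217–3245.

Geman, S., and Geman, D. (1984), "Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **6**, 721–741.

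Gunsilius, F., and Van Dijcke, D. (2023), "Free discontinuity regression: with an application to the economic effects of internet shutdowns," arXiv:2309.14630.

Hsu, D., Kakade, S.M., and Zhang, T. (2012), "A tail inequality for quadratic forms of subgaussian random vectors," *Electronic Communications in Probability*, **17**, no. 52.

Labourie, C., and Teplitskaya, Y. (2024), "Optimal regularity for quasiminimal sets of codimension one in $\mathbf R^2$ and $\mathbf R^3$," arXiv:2411.07210.

Li, M., and Ghosal, S. (2017), "Bayesian detection of image boundaries," *The Annals of Statistics*, **45**, 2190–2217.

Morini, M. (2002), "Global calibrations for the non-homogeneous Mumford–Shah functional," *Annali della Scuola Normale Superiore di Pisa (5)*, **1**, 603–648.

Mumford, D., and Shah, J. (1989), "Optimal approximations by piecewise smooth functions and associated variational problems," *Communications on Pure and Applied Mathematics*, **42**, 577–685.

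Qiu, P. (2009), "Jump-preserving surface reconstruction from noisy data," *Annals of the Institute of Statistical Mathematics*, **61**, 715–751.

Richardson, T.J. (1992), "Limit theorems for a variational problem arising in computer vision," *Annali della Scuola Normale Superiore di Pisa (4)*, **19**, 1–49.

Rigot, S. (2000), "Big pieces of $C^{1,\alpha}$-graphs for minimizers of the Mumford–Shah functional," *Annali della Scuola Normale Superiore di Pisa (4)*, **29**, 329–349.

Stone, C.J. (1982), "Optimal global rates of convergence for nonparametric regression," *The Annals of Statistics*, **10**, 1040–1053.

Widman, K.-O. (1971), "Hölder continuity of solutions of elliptic systems," *Manuscripta Mathematica*, **5**, 299–308.

Zhang, T. (2026), "Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising," arXiv:2611.40270.
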